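# THE HEIGHT AT WHICH A TREE FORCES A LADDER IN A NORMED SPACE: POLYNOMIAL BELOW SCALE 1/2, A TOWER NEAR SCALE 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $[0,1]$-valued function, a tall tree of scale $s$ forces a ladder of scale $s/2$, and in general no better. For the pairing between the unit balls of a normed space and of its dual, rescaled to $[0,1]$, classical work of James removes this loss: a tall enough tree of any scale $s$ forces a $(k,\delta)$-ladder for any $\delta<1$. We estimate the least height $T_{\rm lin}(k,s,\delta)$ that suffices in every normed space. For fixed $s$ and fixed $\delta<1/2$ it is at most polynomial in $k$. Our main result is that for fixed $0<s<1$, small $\varepsilon$ and all $k\ge2$, the height $T_{\rm lin}(k,s,1-\varepsilon)$ is a tower of $\varepsilon^{-\Theta(1)}$ exponentials over $k$. The tower upper bound is the argument of James and Wenzel; the lower bound is the new part. Its case $k=2$ shows that James's theorem on the superreflexivity of uniformly non-square spaces needs tower-type bounds: an $\varepsilon$-uniformly non-square space can factor, with constant $1$, a summation operator whose rank is a tower of height $\Omega(\varepsilon^{-1/41})$.

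## 1. Introduction

1.1. **Trees and ladders in a normed space.** We write $2^t$ and $2^{<t}$ for the binary strings of length $t$ and of smaller length. Put $\operatorname{tow}_0(m)=m$ and $\operatorname{tow}_{h+1}(m)=2^{\operatorname{tow}_h(m)}$.

We use the definitions of Conant and Terry [2]. Let $f\colon X\times Y\to[0,1]$. A *$(t,s)$-tree* consists of nodes $x_\sigma\in X$ and thresholds $r_\sigma\in[0,1]$ for $\sigma\in2^{<t}$, and leaves $y_\eta\in Y$ for $\eta\in2^t$. We require $f(x_\sigma,y_\eta)\le r_\sigma$ when $\eta$ extends $\sigma^\frown0$, and $f(x_\sigma,y_\eta)\ge r_\sigma+s$ when $\eta$ extends $\sigma^\frown1$. A *$(k,\delta)$-ladder* consists of $x_i\in X$, $y_i\in Y$ and $r_i\in[0,1]$ for $1\le i\le k$, with
$$f(x_i,y_j)\ge r_i+\delta\quad(i\le j),\qquad f(x_i,y_j)\le r_i\quad(i>j).$$
The ladder is *uniform* if the $r_i$ coincide.

For a real normed space $E$ with closed unit ball $U_E$, define
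$$f_E\colon U_{E^*}\times U_E\to[0,1],\qquad f_E(x,y)=\tfrac12\bigl(1+x(y)\bigr).$$
Trees for $f_E$ measure the sequential fat-shattering dimension of norm-bounded linear prediction.

1.2. **The loss of scale, and the cost of removing it.** For relations, Hodges [3] showed that a height exponential in $k$ forces a $k$-ladder. Terry [4] recently reduced this to $O(k^6)$ and announced $O(k\log^2k)$. For functions, a $\bigl(\binom{2k}k-1,2\delta\bigr)$-tree forces a $(k,\delta)$-ladder, and the factor $2$ is necessary [2, Theorem 1.11 and Proposition 3.4]. Our starting point [1] asks for the least sufficient height, and finds that it equals $k$ for $k\le3$.

For the functions $f_E$ the factor $2$ is not necessary. By the work of James [5, 6] and of Schäffer and Sundaresan [7], tall trees of any one scale force ladders of every scale below $1$. So the question of [1] can be asked at all scales.

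**Definition 1.** For $k\ge2$ and $0<s,\delta<1$, let $T_{\rm lin}(k,s,\delta)$ be the least $t$ such that, for every real normed space $E$, if $f_E$ admits a $(t,s)$-tree then it admits a $(k,\delta)$-ladder.

The case $k=2$ is already a well-known theorem. Call $E$ *$\varepsilon$-uniformly non-square* if $\min(\|u+v\|,\|u-v\|)<2-2\varepsilon$ for all $u,v\in U_E$. Up to a factor $2$ in $\varepsilon$, this says that $f_E$ has no $(2,1-\varepsilon)$-ladder (Lemma 2). The finiteness of $T_{\rm lin}(2,s,1-\varepsilon)$ is thus a finite form of James's theorem that uniformly non-square Banach spaces are superreflexive.

Wenzel [8] made James's argument quantitative by means of hypergraph Ramsey numbers. He obtained a tower-type bound and left its optimality as his main open problem. We know of no earlier lower bound of tower type.

1.3. **Results.** For $k\ge2$ and $0<s<1$ we prove the following.

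| ladder scale | $T_{\rm lin}(k,s,\delta)$ | |
|---|---|---|
| $\delta<s/2$ | $O\bigl(k^2\log\frac2{s-2\delta}\bigr)$ | Theorem 6 |
| $\delta<1/2$ | at most $k^{C(s,\delta)}$ | Theorem 6 |
| $\delta=1-\varepsilon$ | at most $\operatorname{tow}_H(k)$, with $H=O\bigl(\frac1\varepsilon\log\frac2{\varepsilon s}\bigr)$ | Theorem 7 |
| $\delta=1-\varepsilon$, $\varepsilon<\varepsilon_0(s)$ | at least $\operatorname{tow}_h(k)$, with $h=\lfloor\varepsilon^{-1/42}\rfloor$ | Theorem 12 |

The last line is the main result. It shows that for every $h$ there is a fixed scale $\delta<1$ at which the height grows at least $h$-fold exponentially in $k$. At $k=2$, where height $2$ suffices if the scale is halved [1], it shows that reaching scale $1-\varepsilon$ costs a non-elementary function of $1/\varepsilon$. Section 6 gives the consequences for James's theorem.

1.4. **How the lower bound is proved.** James builds a ladder out of interlaced oscillating functions, using Ramsey's theorem to make their norms nearly equal. We construct a norm that prevents this. It is defined by alternating sums, each charged a small penalty. A ladder of scale near $1$ forces the nearly optimal sums to interlace, and interlaced sums can be averaged without changing their total value. The penalty is convex, and averaging strictly lowers it unless certain integer labels increase along the interlacing. The labels take few values, and this bounds the length of the ladder.

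The penalty is built by a recursion that gains one exponential at each step. Its range and the length of its windows grow only additively, which is why the height of the tower is polynomial in $1/\varepsilon$.

## 2. Preliminaries

Trees contain shorter trees and ladders contain shorter ladders. Either configuration remains one when its scale is decreased.

**Lemma 2.** *Let $0<\varepsilon<1/2$. In a $(k,1-\varepsilon)$-ladder for $f_E$,*
$$x_i(y_j)\ge1-2\varepsilon\quad(i\le j),\qquad x_i(y_j)\le-(1-2\varepsilon)\quad(i>j).$$
*In particular $\|y_2\pm y_1\|\ge2-4\varepsilon$. If $f_E$ has no $(2,1-\varepsilon)$-ladder, then $E$ is $\varepsilon$-uniformly non-square.*

*Proof.* The displayed inequalities follow from $0\le r_i\le\varepsilon$. If $u,v\in U_E$ satisfy $\|u\pm v\|\ge2-2\varepsilon$, take $y_1=v$ and $y_2=u$, let $x_1$ and $x_2$ norm $u+v$ and $u-v$, and put $r_1=0$ and $r_2=f_E(x_2,v)$. This is a $(2,1-\varepsilon)$-ladder. □

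**Lemma 3.** *A uniform $(2^t,s)$-ladder yields a $(t,s)$-tree.*

*Proof.* Use $y_1,\dots,y_{2^t}$ as the leaves, in lexicographic order. At $\sigma$ place $x_i$, where $y_i$ is the first leaf extending $\sigma^\frown1$. □

Say that a set $\mathcal A\subseteq2^d$ *branches to height $0$* if it is nonempty. It *branches to height $t+1$* if, for some $\sigma$, its members extending $\sigma^\frown0$ and its members extending $\sigma^\frown1$ both branch to height $t$. The following is the Sauer–Shelah lemma for trees; see [9].

**Lemma 4.** *If $d\ge4t$ and $|\mathcal A|>2^de^{-d/8}$, then $\mathcal A$ branches to height $t$.*

*Proof.* If $\mathcal A$ does not branch to height $t$, then neither of its halves does, and one half does not branch to height $t-1$. Induction gives $|\mathcal A|\le\sum_{i<t}\binom di$. By Hoeffding's inequality this is at most $2^de^{-d/8}$. □

We also use two classical results.

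* *The Erdős–Rado bound* [10]. There is an absolute $C$ such that, for $l\ge d\ge2$, every $c$-colouring of the $d$-subsets of a set of size $\operatorname{tow}_d(Ccl)$ has a homogeneous set of size $l$.
* *Hilbert's inequality* [11]. For finite real sequences, $\bigl|\sum_{i\ne j}a_ib_j/(j-i)\bigr|\le\pi\|a\|_2\|b\|_2$.

## 3. The obstruction

Fix $m\ge1$ and let $\Omega_h=\{0,\dots,\operatorname{tow}_h(m)-1\}$. An *$h$-window* is a sequence $\nu=(\nu_j)_{|j|\le7h}$ of probability measures on $\Omega_h$. The distance between two windows is the maximum of $|\nu_j(I)-\nu'_j(I)|$ over all $j$ and all intervals $I$.

A *chain* is a sequence $(\mu_i)_{i\in\mathbb Z}$ of probability measures on $\Omega_h$ such that $\max\operatorname{supp}\mu_i\le\min\operatorname{supp}\mu_{i+1}$ for all $i$. It is *nondegenerate* unless $\mu_{-3},\dots,\mu_4$ are all the same point mass. Its windows are $W_i=(\mu_{i+2j})_{|j|\le7h}$, so that $W_i$ and $W_{i+1}$ interlace. The *gains* of a convex function $\Psi$ along the chain are
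$$\Gamma_i=\frac{\Psi(W_i)+\Psi(W_{i+1})}2-\Psi\Bigl(\frac{W_i+W_{i+1}}2\Bigr)\ \ge0 .$$

**Lemma 5.** *Let $h\ge0$ and $L_h=10(h+1)^2$. There are two functions on $h$-windows, a convex $12(h+1)^2$-Lipschitz function $\Psi_h$ with values in $[0,2h+1]$ and an integer-valued function $\chi_h$ with $|\chi_h|<m$, such that along every nondegenerate chain the gains of $\Psi_h$ satisfy*
$$\sum_{|i|\le L_h}\Gamma_i<\frac1{10L_h}\quad\Longrightarrow\quad\chi_h(W_0)<\chi_h(W_1).\tag{1}$$

*Proof.* We use induction on $h$.

*The case $h=0$.* A window is a single measure $\nu$. Let $\Psi_0(\nu)=\sum_x\nu(x)^2$, and let $\chi_0(\nu)$ be the least $x$ with $\nu([0,x])\ge\frac12$. Then $\Psi_0$ is $2$-Lipschitz and $\Gamma_i=\frac14\|\mu_i-\mu_{i+1}\|_2^2$.

Always $\chi_0(\mu_0)\le\chi_0(\mu_1)$. If both equal $x$, then $x=\min\operatorname{supp}\mu_1$, so $\mu_1(x)\ge\frac12$. By nondegeneracy, $\mu_{-4}(x)=0$ or $\mu_5(x)=0$. So the mass at $x$ changes by at least $\frac12$ within five steps, and Cauchy–Schwarz gives $\sum_{|i|\le4}\Gamma_i\ge\frac1{80}$. This proves (1).

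*The construction for $h\ge1$.* Put $w=7h$. A *block* is a dyadic interval of $\Omega_h$; two blocks that meet are nested. Let $\nu^*$ be obtained from $\nu$ by reversing the index $j$ and reflecting $\Omega_h$. Reflection preserves blocks.

For a block $S$ define $\pi_S\colon\Omega_h\to\Omega_{h-1}$ as follows. If $x>\max S$ and the smallest block containing $S\cup\{x\}$ has size $2^d$, then $\pi_S(x)=d-1$. If $x\le\max S$, then $\pi_S(x)=0$. This map is nondecreasing, and
$$\text{if $S$ and $S'$ meet, then $\pi_S=\pi_{S'}$ to the right of $S\cup S'$.}\tag{2}$$
Call the $\nu_j$ with $|j|\le w-7$ the *inner* measures of $\nu$. Their images under $\pi_S$ form an $(h-1)$-window $\pi_S\nu$. With $S$ ranging over blocks, define
$$\begin{aligned}
q(\nu)&=\max\Bigl\{0,\ \max_S\bigl[\nu_{-1}(S)+\nu_0(S)-\nu_1(S)-1\bigr]\Bigr\},\\
e_S(\nu)&=\bigl(1-\nu_{-w}(S)\bigr)+\bigl(1-\nu_{-w+3}(S)\bigr)+\nu_{-w+6}(S),\\
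\Lambda(\nu)&=\max_S\bigl[\Psi_{h-1}(\pi_S\nu)-2h\,e_S(\nu)\bigr],\\
\Psi_h(\nu)&=q(\nu)^2+q(\nu^*)^2+\max\{0,\Lambda(\nu),\Lambda(\nu^*)\}.
\end{aligned}$$
All three summands of $\Psi_h$ are convex, and $0\le\Psi_h\le2+(2h-1)$. Taking images under a monotone map does not increase distances. So the Lipschitz constant of $\Psi_h$ is at most $12+12h^2+6h\le12(h+1)^2$.

If some block $S$ has $e_S(\nu)=0$ and no block $S'$ has $e_{S'}(\nu^*)=0$, choose such an $S$ and put $\chi'(\nu)=\chi_{h-1}(\pi_S\nu)$. Otherwise put $\chi'(\nu)=0$. Define $\chi_h(\nu)=\chi'(\nu)-\chi'(\nu^*)$. At most one of the two terms is nonzero, so $|\chi_h|<m$.

Now fix a nondegenerate chain satisfying the hypothesis of (1), and write $L=L_h$. Below, a measure is identified with its support when we speak of its position.

*Step 1: we may assume that $q(W_i)=1$ for some $|i|\le4$.* Let $D$ be the smallest block containing $\mu_{-3},\dots,\mu_4$. By nondegeneracy it has a left half $D^-$ and a right half $D^+$, and both meet these measures. Let $p\in[-3,4]$ be least with $\mu_p(D^+)>0$. Then $\mu_i(D^+)=0$ for all $i<p$, and $\mu_i(D^-)=0$ for all $i>p$. If $p\ge1$, the block $D^-$ shows that $q(W_{p-1})=1$. If $p\le0$, the block $D^+$ shows that $q(W_{p+1}^*)=1$.

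Replacing each $\mu_i$ by the reflection of $\mu_{1-i}$ replaces $W_i$ by $W_{1-i}^*$. Since $\Psi_h(\nu^*)=\Psi_h(\nu)$ and $\chi_h(\nu^*)=-\chi_h(\nu)$, this preserves both sides of (1). So the second case reduces to the first.

*Step 2: an increasing sequence of blocks.* The summand $q^2$ gives
$$\Gamma_i\ge\tfrac14\bigl(q(W_i)-q(W_{i+1})\bigr)^2.$$
If $q(W_i)=0$ for some $|i|\le L$, then by Step 1 and Cauchy–Schwarz the gains sum to at least $1/(8L)$, a contradiction. Hence for each $|i|\le L$ there is a block $S_i$ with
$$\mu_{i-2}(S_i)>0,\qquad\mu_i(S_i)>0,\qquad\mu_{i+2}(S_i)<1.$$
Being an interval, $S_i$ contains $\mu_{i-1}$ and lies strictly to the left of $\mu_{i+3}$. In particular $S_i$ meets $S_{i+1}$. So $D_i=S_{-L}\cup\dots\cup S_i$ is a block, and
$$D_i\text{ contains $\mu_j$ for $-L\le j\le i-1$, and lies strictly left of $\mu_j$ for $j\ge i+3$.}\tag{3}$$
This conclusion is exact, so no error is carried into the next level of the induction. Put $\pi=\pi_{D_{-L}}$.

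*Step 3: evaluating the recursion.* Let $|i|\le L_{h-1}$, and let $\nu$ be $W_i$, $W_{i+1}$ or their midpoint. We claim that
$$\max\{0,\Lambda(\nu),\Lambda(\nu^*)\}=\Psi_{h-1}(\pi\nu),\qquad\chi_h(\nu)=\chi_{h-1}(\pi\nu).\tag{4}$$
Each $\nu_j$ is a mixture of $\mu_{i+2j}$ and $\mu_{i+2j+1}$. All the indices used below lie in $[-L,L]$, since $L-L_{h-1}=20h+10$.

By (3), the block $D'=D_{i-2w+8}$ has $e_{D'}(\nu)=0$ and lies left of the inner measures. Suppose $e_S(\nu)<1$. Then $S$ meets $\nu_{-w}$, so it meets $D'$. It also omits a point of $\nu_{-w+6}$, so it lies left of the inner measures. By (2), $\pi_S\nu=\pi_{D'}\nu=\pi\nu$. Blocks with $e_S(\nu)\ge1$ contribute negative terms to $\Lambda(\nu)$. Therefore $\Lambda(\nu)=\Psi_{h-1}(\pi\nu)$.

Next, $D''=D_{i+2w-4}$ contains $\nu_{w-6}$ and $\nu_{w-3}$, and misses $\nu_w$. A block meeting both $\nu_{w-3}$ and $\nu_w$ therefore contains $D''$, and hence contains $\nu_{w-6}$. This says that $e_S(\nu^*)\ge1$ for every $S$. So $\Lambda(\nu^*)<0$, and both parts of (4) follow.

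*Step 4: induction.* The images $\pi\mu_i$ form a chain on $\Omega_{h-1}$. By (3), $\mu_{-3}$ lies in $D_0$ and to the right of $D_{-L}$, while $\mu_4$ lies to the right of $D_0$. So $\pi$ is strictly smaller on $\mu_{-3}$ than on $\mu_4$, and the new chain is nondegenerate.

By (4) and the convexity of the first two summands of $\Psi_h$, the gains of $\Psi_{h-1}$ along the new chain are at most $\Gamma_i$ for $|i|\le L_{h-1}$. The induction hypothesis gives $\chi_{h-1}(\pi W_0)<\chi_{h-1}(\pi W_1)$, and (4) finishes the proof. □

## 4. The upper bounds: a polynomial below 1/2, a tower below 1

**Theorem 6.** *Let $0<2\delta<\beta<1$ and $s>\beta^r$, where $r\ge0$ is an integer. Put $\gamma=\beta-2\delta$ and $\ell=\lfloor8\ln(5/\gamma)\rfloor+1$. If $f_E$ admits a $(5^rk^{r+1}\ell,s)$-tree, then there are $x_1,\dots,x_k\in U_{E^*}$ and $y_1,\dots,y_k\in U_E$ with*
$$x_i(y_j)\ge2\delta\quad(i\le j),\qquad x_i(y_j)=0\quad(i>j).\tag{5}$$
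*These form a uniform $(k,\delta)$-ladder. Consequently $T_{\rm lin}(k,s,\delta)\le k^{C(s,\delta)}$ for $\delta<\frac12$, and $T_{\rm lin}(k,s,\delta)=O\bigl(k^2\log\frac2{s-2\delta}\bigr)$ for $\delta<s/2$.*

*Proof.* Let $t_0=1$ and $t_r=k(4t_{r-1}+k\ell)$, so that $t_r\le5^rk^{r+1}\ell$. We show by induction on $r$ that height $t_r$ suffices. For $r=0$ this is vacuous, since no tree has scale greater than $1$.

Let $r\ge1$ and $d=4t_{r-1}+k\ell$. We descend the tree in $k$ stages of $d$ levels each. Before stage $i$ we have chosen $x_j,y_j$ for $j<i$, and these $x_j$ are at least $2\delta$ on all leaves below the current node. Let $F$ be the span of $y_1,\dots,y_{i-1}$. For $a\in2^d$, let $C_a$ be the convex hull of the leaves reached by continuing from the current node along $a$.

If $\operatorname{dist}(C_a,F)\ge2\delta$ for some $a$, the Hahn–Banach theorem gives $x_i\in U_{E^*}$ that vanishes on $F$ and is at least $2\delta$ on $C_a$. Descend along $a$, and let $y_i$ be any leaf there. If this succeeds $k$ times, we have (5).

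Otherwise, at some stage, every $a$ has points $v_a\in C_a$ and $z_a\in F$ with $\|v_a-z_a\|<2\delta$. Then $\|z_a\|\le2$. By the volume bound, the ball of radius $2$ in $F$ is covered by at most $(5/\gamma)^k<e^{d/8}$ balls of radius $\gamma$. So for a single $z$, more than $2^de^{-d/8}$ strings $a$ satisfy $\|v_a-z\|\le\beta$. By Lemma 4 these strings branch to height $t_{r-1}$.

The inequalities at a node pass to convex hulls. So the vectors $(v_a-z)/\beta\in U_E$ supply the leaves of a $(t_{r-1},s/\beta)$-tree, with the old functionals at the branching nodes. As the threshold of a node, take the largest value of $f_E$ on its $0$-side. Since $s/\beta>\beta^{r-1}$, induction gives (5).

For the last assertion, take $\beta=(s+2\delta)/2$ and $r=1$. □

The next proof is James's argument in Wenzel's quantitative form [5, 8]. We include it in order to have the statement for trees and ladders.

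**Theorem 7.** *For $0<s,\varepsilon<1$ there is $H=O\bigl(\frac1\varepsilon\log\frac2{\varepsilon s}\bigr)$ such that, for all $k\ge2$, a $(\operatorname{tow}_H(k),s)$-tree for $f_E$ forces a uniform $(k,1-\varepsilon)$-ladder.*

*Proof.* Put $\theta=s/2$, and choose an integer $n=O\bigl(\frac1\varepsilon\log\frac2{\varepsilon s}\bigr)$ with $n>1+\log_{1+\varepsilon}(4n/\theta)$. Theorem 6 gives a long system (5) with $2\delta=\theta$. Colour each pair $i<j$ by the value $x_i(y_j)$, to accuracy $\theta/4n$. In a homogeneous set, keep the functionals in odd places and the vectors in even places. We obtain a system, still as long as we wish, in which for some $\alpha\ge\theta$
$$x_i(y_j)\in[\alpha,\alpha+\theta/4n]\quad(i\le j),\qquad x_i(y_j)=0\quad(i>j).$$

For intervals of indices $I_1<\dots<I_r$ with $r\le n$, put
$$K(I_1,\dots,I_r)=\inf\{\|y\|:(-1)^tx_i(y)\ge1\text{ for all $t\le r$ and $i\in I_t$}\}.$$
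Then $1\le K\le4n/\theta$. For the upper bound use $y=\frac2\theta\sum_tc_ty_{\max I_t}$, where $c_r=(-1)^r$ and $c_t=2(-1)^t$ for $t<r$.

A set of $2n$ indices gives the endpoints of $n$ intervals. Colour it by the sequence $\lfloor\log_{1+\varepsilon}K(I_1,\dots,I_r)\rfloor$, $1\le r\le n$. This sequence is nondecreasing and takes fewer than $n$ values, so two consecutive terms agree. Take a homogeneous set of size $2k(n+1)+2n$ and discard its last $2n$ members. There are then $2\le r\le n$ and $K_0>0$ such that $K\in[K_0,(1+\varepsilon)K_0)$ for all systems of $r-1$ or $r$ intervals with distinct endpoints in the remaining set.

Pair off this set into intervals $J_1<\dots<J_{k(n+1)}$. For $j\le k$, choose $u_j$ of norm less than $(1+\varepsilon)K_0$ that satisfies the constraints for the intervals
$$I_t=\operatorname{hull}\bigl(J_{j+(t-1)k}\cup\dots\cup J_{j+tk-1}\bigr),\qquad1\le t\le r.$$
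For each $i\le k$, all of $-u_1,\dots,-u_{i-1},u_i,\dots,u_k$ satisfy the constraints for the system $(J_{tk+i-1})_{1\le t<r}$. Their convex hull therefore has distance at least $K_0$ from $0$, and some $x'_i\in U_{E^*}$ is at least $K_0$ on it. The functionals $x_i'$ and the vectors $u_j/((1+\varepsilon)K_0)$ form a $(k,1-\varepsilon)$-ladder with common threshold $\varepsilon/2$.

By Theorem 6 and the Erdős–Rado bound, an initial height $\operatorname{tow}_{O(n)}(k)$ is enough for all these steps. □

## 5. The lower bound, and the order of growth

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For all $h,m\ge1$ there is a normed space $E$ of dimension $N=\operatorname{tow}_h(m)$ such that:*

1. *there are $x_i\in U_{E^*}$ and $y_j\in U_E$, for $0\le i,j<N$, with $x_i(y_j)=1$ if $i\le j$ and $x_i(y_j)=0$ otherwise;*
2. *$f_E$ has no $(2^{21m},1-ch^{-41})$-ladder;*
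3. *if $m=1$, then $f_E$ has no $(2,1-ch^{-41})$-ladder.*

5.1. **The norm.** Take $\Omega,\Psi,\chi,L$ from Section 3 at level $h$, and put $w=7h$. Let $\gamma>0$ be a small absolute constant, to be fixed in §5.5, and set
$$R=\lceil h^6/\gamma\rceil,\qquad\tau=\frac\gamma{h^6R^2},\qquad\rho=\frac{\tau^2}{2h+1},\qquad\varepsilon=\frac{\gamma\rho}{h^4}.\tag{6}$$
Once $\gamma$ is fixed, $\varepsilon\ge ch^{-41}$. Constants in $O(\cdot)$ below are absolute and do not depend on $\gamma$.

A *bundle* is a multiset of $R$ points of $\Omega$, which we also regard as a probability measure. Write $P<Q$ if $\max P<\min Q$. For $z\in\mathbb R^\Omega$, let $z(P)$ be the mean of $z$ on $P$. A *test* $A$ is a sequence of bundles $P_1<\dots<P_n$, where $n=n(A)\ge0$, together with alternating signs $\operatorname{sg}P_i\in\{\pm1\}$. There are finitely many tests.

If $w<i\le n-w$, let $\psi(P_i)$ and $\chi(P_i)$ be the values of $\Psi$ and $\chi$ at the window $(P_{i-w},\dots,P_{i+w})$. For the other $i$, both are $0$. For $\lambda>0$ define
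$$A(z)=\sum_i\operatorname{sg}P_i\cdot z(P_i),\qquad\operatorname{cost}A=n(A)+\rho\sum_i\psi(P_i),\qquad[A]_\lambda(z)=A(z)-\lambda\operatorname{cost}A,$$
$$G_\lambda(z)=\max_A\,[A]_\lambda(z),\qquad\|z\|^2=2\int_0^\infty G_\lambda(z)\,d\lambda .$$
The function $G_\lambda$ is convex, even and nonnegative, and $G_\lambda(z)=0$ for $\lambda\ge\|z\|_\infty$. Also $G_\lambda(tz)=tG_{\lambda/t}(z)$ for $t>0$. So $\|\cdot\|^2$ is convex, even and homogeneous of degree $2$. Tests with one bundle show that $\|z\|\ge\|z\|_\infty$. Hence $\|\cdot\|$ is a norm; let $E=(\mathbb R^\Omega,\|\cdot\|)$.

We compare $G_\lambda$ with its unpenalised version
$$V_\lambda(z)=\max\Bigl\{\pm\sum_{i=1}^n(-1)^iz(p_i)-\lambda n\ :\ n\ge0,\ p_1\le\dots\le p_n\Bigr\}.$$
Equal neighbouring points cancel, so the maximum is attained at distinct points. A test is an average of alternating sums, obtained by choosing one point from each bundle uniformly and independently. Thus $V_\lambda(z)=\max_A\bigl(A(z)-\lambda n(A)\bigr)$. Since $n(A)\le\operatorname{cost}A\le(1+\tau^2)n(A)$, we get
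$$V_{(1+\tau^2)\lambda}\le G_\lambda\le V_\lambda.\tag{7}$$

Let $y_j$ be the indicator of $[0,j]$ and let $x_i$ be evaluation at $i$. Alternating sums of $y_j$ have modulus at most $1$, so $G_\lambda(y_j)\le\max(1-\lambda,0)$ and $\|y_j\|\le1$. This proves part (1) of Theorem 8.

5.2. **Nearly optimal tests interlace.** In §§5.2–5.4 the number $\lambda$ is fixed. Put
$$\zeta^\pm(A,z)=V_{(1\pm\tau)\lambda}(z)-A(z)+(1\pm\tau)\lambda n(A)\ \ge0,\qquad\zeta=\zeta^++\zeta^-.$$

For $i\ge2$, the *core* of $P_i$ is the pair of points $\max P_{i-1},\min P_i$. The core of $P_1$ is the single point $\min P_1$. Each point of a core carries the sign of its bundle. A core is *weak for $z$* if the signed sum of $z$ over it is at most $\lambda$ times its number of points.

Given two tests, call the bundle $P_i$ of one of them *exposed* if the other test has no bundle $Q$ with $P_{i-1}<Q<P_i$. For $i=1$ the first inequality is omitted. Let $Z(A,B)$ be the total number of exposed bundles in $A$ and $B$.

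**Lemma 9.** (a) *At most $2R^2\zeta^+(A,z)/(\tau\lambda)$ cores of $A$ are weak for $z$.*

(b) *For all tests $A,B$ and all $u,v\in E$,*
$$Z(A,B)\le\frac{2R^2}{\tau\lambda}\bigl(\zeta(A,u)+\zeta(A,v)+\zeta(B,u)+\zeta(B,-v)\bigr).$$

*Proof.* (a) At least half of the weak cores have indices of the same parity, and these involve disjoint sets of bundles. Choose a random point from each bundle. Each of these cores is chosen with probability at least $R^{-2}$; when it is, delete it. The remaining signs still alternate. Each deletion increases the expression defining $V_{(1+\tau)\lambda}(z)$ by at least $\tau\lambda$. Taking expectations gives (a).

(b) Let $A=(P_i)$ and $B=(Q_j)$. Consider the exposed $P_i$ whose cores are weak for neither $u$ nor $v$. If $i\ge2$, let $j$ be the largest index with $\min Q_j\le\max P_{i-1}$, or $j=0$ if there is none. If $i=1$, let $j=0$. Since $P_i$ is exposed, its core lies in $[\min Q_j,\max Q_{j+1}]$, where a missing bundle imposes no bound.

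Choose a random point $q_j$ from each $Q_j$. With probability at least $R^{-2}$ the core lies between $q_j$ and $q_{j+1}$; when it does, we may insert it there. Extend the signs of $B$ to an alternating sequence $(\sigma_j)_{j\in\mathbb Z}$. An inserted pair receives the signs $\sigma_{j+1},\sigma_j$, and the core of $P_1$ goes first with the sign $\sigma_0$. Any set of such insertions leaves a weakly increasing sequence with alternating signs.

The new signs of a core either all agree with its signs in $A$ or are all opposite to them. In the first case assign the core to $z=u$, and in the second to $z=-v$. Inserting it increases the expression defining $V_{(1-\tau)\lambda}(z)$ by at least $\tau\lambda$. Taking expectations, the number of bundles under consideration is at most
$$R^2\bigl(\zeta^-(B,u)+\zeta^-(B,-v)\bigr)/(\tau\lambda).$$
Now exchange $A$ with $B$ and $v$ with $-v$, and count the weak cores by (a). □

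List the $n=n(A)+n(B)$ bundles of two tests as $X_1,\dots,X_n$, in order of their least points, breaking ties arbitrarily. A *run* is a maximal interval of positions whose bundles are not exposed. Since $X_1$ is exposed, there are at most $Z=Z(A,B)$ runs.

*Within a run, the bundles increase strictly and belong alternately to the two tests.* To see this, suppose that $X_t=P_i$ is not exposed, as witnessed by $Q$. The bundles listed from $Q$ up to $X_{t-1}$ all belong to the other test. If $X_{t-1}\ne Q$, then $X_{t-2}$ and $X_{t-1}$ belong to the same test, so $X_{t-1}$ is exposed. Hence within a run $X_{t-1}=Q<X_t$.

5.3. **Averaging interlaced tests.** Call a position $t$ *$r$-deep* if $[t-r,t+r]$ lies in a run. At most $(2r+1)Z$ positions are not $r$-deep. Call $X_t$ *good* if $t$ is $(L+2w+5)$-deep and
$$\chi(X_{t-1})<\chi(X_t)<\chi(X_{t+1}).$$
Here the label of each bundle is computed in its own test. Let $Z^*(A,B)$ be the number of bundles that are not good.

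**Lemma 10.** *For tests $A,B$ and $u,v\in E$, put*
$$\Delta=2G_\lambda(u)+2G_\lambda(v)-[A]_\lambda(u)-[A]_\lambda(v)-[B]_\lambda(u)-[B]_\lambda(-v)\ \ge0.$$
*Then $Z^*(A,B)=O\bigl(h^4\Delta/(\rho\lambda)+h^6Z+h^6n/R\bigr)$.*

*Proof.* To *remix* $X_t$ and $X_{t+1}$, sort their $2R$ points, give those of odd rank to position $t$, and give the others to position $t+1$. On every interval, each new bundle differs from the measure $\frac12(X_t+X_{t+1})$ by at most $1/R$.

Call a pair $(t,t+1)$ *eligible* if both positions are $2$-deep. Within a run $\operatorname{sg}X_{t+2}=-\operatorname{sg}X_t$, so adjacent pairs have alternately equal and opposite signs. Form $A_1,B_1$ from $A,B$ by remixing all eligible pairs with equal signs. Form $A_2,B_2$ from $A,B$ by remixing all those with opposite signs.

In each case the remixed pairs are disjoint, and each has one bundle in each test. The first two and last two bundles of every run are untouched. So the results are tests, and
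$$A_1(u)+B_1(u)=A(u)+B(u),\qquad A_2(v)+B_2(-v)=A(v)+B(-v).$$
Let $\psi_t$ be the penalty at position $t$, and let $\psi_t^1,\psi_t^2$ be the penalties there after the two operations. Using the four new tests to bound $G_\lambda(u)$ and $G_\lambda(\pm v)$ from below, we get
$$\Delta\ge\rho\lambda\sum_t\bigl(2\psi_t-\psi^1_t-\psi^2_t\bigr).\tag{8}$$

Extend each run to a chain by point masses at the two ends of $\Omega$, and use the notation $W_t,\Gamma_t$ of Section 3. Let $\mathcal D$ be the set of $(2w+3)$-deep positions. For $t\in\mathcal D$, one operation remixes all the pairs $(t+2j,t+2j+1)$ with $|j|\le w$, and the other remixes all the pairs $(t+2j-1,t+2j)$. By the Lipschitz bound, the term at $t$ in (8) is at least
$$2\Psi(W_t)-\Psi\Bigl(\frac{W_{t-1}+W_t}2\Bigr)-\Psi\Bigl(\frac{W_t+W_{t+1}}2\Bigr)-O(h^2/R).$$
Over one run the terms involving $\Psi$ add up to twice the gains, apart from boundary terms of size $O(h)$. There are $O(hZ)$ positions outside $\mathcal D$, and each contributes at least $-O(h)$. Therefore
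$$\sum_{t,\,t+1\in\mathcal D}\Gamma_t=O\bigl(\Delta/(\rho\lambda)+h^2Z+h^2n/R\bigr).\tag{9}$$

Suppose that $t$ is $(L+2w+5)$-deep but $X_t$ is not good. Apply Lemma 5 with the origin at $t-1$ and at $t$; the chain is nondegenerate because the run is strictly increasing. It gives $\sum_{|i-t|\le L+1}\Gamma_i\ge1/(10L)$, and all these gains occur in (9). So the number of such $t$ is at most $10L(2L+3)=O(h^4)$ times the sum in (9). Only $O(h^2Z)$ positions are not $(L+2w+5)$-deep. □

5.4. **Three tests.** To compare the labels of several tests, we read them all along one reference test $A$. For a bundle $P$ of $A$, let $Q$ be the first bundle of $B$ with $P<Q$, and put
$$g_B(P)=\operatorname{sg}P\cdot\operatorname{sg}Q\cdot\chi(Q).$$
Put $g_B(P)=0$ if there is no such $Q$.

**Lemma 11.** *Let $A,B,B'$ be tests. For each of the three sign pairs $(b,b')\ne(-1,1)$ let a vector $y=y^{b,b'}$ be given. Let $\Sigma$ be the sum, over these pairs, of $\zeta(A,y)+\zeta(B,by)+\zeta(B',b'y)$. Then the number of bundles $P$ of $A$ with $g_B(P)\ge g_{B'}(P)$ is at most*
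$$Z^*(A,B)+Z^*(A,B')+Z^*(B,B')+\frac{2R^2\,\Sigma}{\tau\lambda}.$$

*Proof.* Suppose that $P$ is good for $(A,B)$ and for $(A,B')$, and let $Q$ and $Q'$ be its successors in the two lists. Suppose also that $Q$ is good for $(B,B')$. The maps $P\mapsto Q$ and $P\mapsto Q'$ are injective, so the first three terms account for all other $P$.

Let a subscript $+$ denote the next bundle of the same test. Then $Q,Q'$ are the only bundles of $B,B'$ between $P$ and $P_+$, and $Q_+,Q'_+$ are the only ones between $P_+$ and $P_{++}$. Put $o=\operatorname{sg}P\operatorname{sg}Q$ and $o'=\operatorname{sg}P\operatorname{sg}Q'$. Since $Q$ is good for $(B,B')$, there are two cases.

*Case A:* $Q<Q'<Q_+<Q'_+$ and $\chi(Q)<\chi(Q')$. Put $(b,b')=(-o,o')$.

*Case B:* $Q'<Q<Q'_+<Q_+$ and $\chi(Q')<\chi(Q)$. Put $(b,b')=(o,-o')$.

If $(b,b')=(-1,1)$, then $o=o'=1$ in Case A and $o=o'=-1$ in Case B. Either way $g_B(P)<g_{B'}(P)$.

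It remains to count the $P$ that give one of the other three pairs. Fix such a pair and its vector $y$. Lemma 9(a) bounds the number of $P$ for which the core of $Q_+$ is weak for $by$, or the core of $Q'_+$ is weak for $b'y$.

For each remaining $P$, multiply the signs of $B$ by $b$ and those of $B'$ by $b'$. By the choice of $(b,b')$, the seven bundles from $P$ to $P_{++}$ then have alternating signs. So the four points of the two cores can be inserted into any choice of points from $A$. This increases the expression defining $V_{(1-\tau)\lambda}(y)$ by at least $4\tau\lambda$. The insertions can be made simultaneously for all $P$ whose indices have the same parity. Hence at most $\zeta^-(A,y)/(2\tau\lambda)$ such $P$ remain. Adding the counts proves the lemma. □

5.5. **Proof of Theorem 8.** Suppose that $f_E$ has a $(k,1-\varepsilon)$-ladder with vectors $y_1,\dots,y_k$, where $k\ge2$ and $\varepsilon$ is as in (6). Put $s_{ij}=1$ for $i\le j$ and $s_{ij}=-1$ for $i>j$.

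*Choosing the tests.* A *schedule* is a step function $\lambda\mapsto A_\lambda$ from $(0,1)$ to the set of tests. We claim that for each $i$ there is a schedule $A^i$ with
$$\int_0^1[A^i_\lambda]_\lambda(s_{ij}y_j)\,d\lambda\ge\tfrac12-3\varepsilon\qquad(1\le j\le k).\tag{10}$$
The vectors of these $k$ integrals, over all schedules, form a bounded subset of $\mathbb R^k$. Its closure is convex, because we may alternate between two schedules on short intervals. If the claim fails, separation gives a convex combination $a$ of the $s_{ij}y_j$ with
$$\tfrac12\|a\|^2=\sup_A\int_0^1[A_\lambda]_\lambda(a)\,d\lambda<\tfrac12-2\varepsilon.$$
But $\|a\|\ge1-2\varepsilon$ by Lemma 2. This proves the claim.

For a quantity $F$ depending on $\lambda$, write $\langle F\rangle=\int_0^1\lambda F\,d\lambda$. Fix $i,j$ and put $z=s_{ij}y_j$, $X=\int_0^1A^i_\lambda(z)\,d\lambda$ and $Y=\langle\operatorname{cost}A^i\rangle$. The definition of the norm gives $tX-Y\le t^2/2$ for all $t>0$, so $X\le\sqrt{2Y}$. With (10) this yields $(\sqrt{2Y}-1)^2\le6\varepsilon$. Hence, for small $\gamma$,
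$$\tfrac14\le\langle n(A^i)\rangle\le1.\tag{11}$$
By (7), $\int_0^\infty V_\lambda(z)\,d\lambda\le\frac12(1+\tau^2)$. Together with (10), this gives
$$\int_0^1\zeta(A^i_\lambda,s_{ij}y_j)\,d\lambda\le\frac{1+\tau^2}{1-\tau^2}-1+6\varepsilon\le10\tau^2.\tag{12}$$

*Pairs.* Let $i<j$. Apply Lemmas 9 and 10 at each $\lambda$, with $A=A^i_\lambda$, $B=A^j_\lambda$, $u=y_j$ and $v=y_i$. By (12), $\langle Z\rangle\le80R^2\tau$. By (10), $\int_0^1\Delta\,d\lambda\le12\varepsilon$. So (6) and (11) give
$$\langle Z^*(A^i,A^j)\rangle=O\bigl(h^4\varepsilon/\rho+h^6R^2\tau+h^6/R\bigr)=O(\gamma).\tag{13}$$
If $m=1$, then $\chi$ vanishes identically and no bundle is good. For small $\gamma$, (13) then contradicts (11). This proves part (3).

*Triples.* Choose at random a pair $(\lambda,P)$, where $P$ is a bundle of $A^1_\lambda$, with density proportional to $\lambda$. For $2\le j\le k$ let $g_j=g_{A^j_\lambda}(P)$. These random variables take values among fewer than $2m$ integers.

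For $2\le j<j'\le k$, apply Lemma 11 to $A^1_\lambda,A^j_\lambda,A^{j'}_\lambda$, with
$$y^{-1,-1}=y_1,\qquad y^{1,-1}=y_j,\qquad y^{1,1}=y_{j'}.$$
All nine terms of $\Sigma$ are covered by (12). By (11) and (13),
$$\Pr(g_j\ge g_{j'})=O(\gamma+R^2\tau)=O(\gamma).$$
Fix $\gamma$ so small that this is at most $\frac14$ and the earlier requirements on $\gamma$ hold. Then the sum
$$S=\sum_{2\le j<j'\le k}\frac{\operatorname{sign}(g_{j'}-g_j)}{j'-j}$$
has expectation at least $\frac12(k-1)(\ln k-1)$. On the other hand, for every outcome Hilbert's inequality gives
$$S=\sum_{|a|<m}\ \sum_{j\ne j'}\frac{\mathbf 1[g_j=a]\,\mathbf 1[g_{j'}>a]}{j'-j}\le2\pi m(k-1).$$
Hence $\ln k\le1+4\pi m$, and so $k<2^{21m}$. This proves part (2). □

5.6. **The order of growth.**

**Theorem 12.** *There is an absolute constant $C$ with the following property. For every $0<s<1$ there is $\varepsilon_0(s)>0$ such that, for all $0<\varepsilon<\varepsilon_0(s)$ and all $k\ge2$,*
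$$\operatorname{tow}_{\lfloor\varepsilon^{-1/42}\rfloor}(k)\ \le\ T_{\rm lin}(k,s,1-\varepsilon)\ \le\ \operatorname{tow}_{\lceil C\varepsilon^{-1}\log(1/\varepsilon)\rceil}(k).$$

*Proof.* The upper bound is Theorem 7, once $\varepsilon<s/2$.

For the lower bound, put $h=\lfloor(c/\varepsilon)^{1/41}\rfloor$ and $m=\max\{1,\lfloor\frac1{21}\log_2k\rfloor\}$, and take $E$ from Theorem 8. By part (2) or part (3), $f_E$ has no $(k,1-\varepsilon)$-ladder. By part (1) and Lemma 3, it has a $(\operatorname{tow}_{h-1}(m),\frac12)$-tree.

Apply Theorem 7 with tree scale $\frac12$ and ladder scale $s$, and then Lemma 3. This gives a $(\operatorname{tow}_{h-2-H}(m),s)$-tree, where $H$ depends only on $s$. Since $k\le2^{42m}\le\operatorname{tow}_5(m)$, its height is at least $\operatorname{tow}_{h-7-H}(k)$. Finally, $h-7-H\ge\varepsilon^{-1/42}$ for small $\varepsilon$. □

The ladders of Theorem 7 are uniform, and Theorem 8 excludes non-uniform ones too. So Theorem 12 holds for either notion.

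## 6. The tower in James's theorem cannot be removed

The summation operator $\ell_1^N\to\ell_\infty^N$ sends a sequence to its partial sums. The modulus of convexity of a norm $|\cdot|$ at $t$ is the infimum of $1-\frac12|u+v|$ over $|u|,|v|\le1$ with $|u-v|\ge t$.

**Corollary 13.** *Let $\varepsilon>0$ be sufficiently small, let $h=\lfloor(c/\varepsilon)^{1/41}\rfloor$, and let $N=\operatorname{tow}_h(1)$. There is an $\varepsilon$-uniformly non-square space $E$ through which the summation operator of rank $N$ factors with constant $1$. If $|\cdot|$ is any norm on $E$ with $\|z\|\le|z|\le D\|z\|$, then its modulus of convexity at $1/D$ is at most $\ln D/\operatorname{tow}_{h-1}(1)$.*

*Proof.* Take $m=1$ in Theorem 8. Part (3) and Lemma 2 give uniform non-squareness. Part (1), with the indices reversed, is the factorisation.

Let $\theta$ be the modulus in question. Average the vectors $y_j$ of part (1) over the dyadic intervals of indices. Every average $z$ has $1\le|z|\le D$. The averages over the two halves of an interval differ by $1$ at some coordinate, so their distance is at least $1$. Hence, on passing from one level to the next coarser one, the largest $|\cdot|$-norm is multiplied by at most $1-\theta$. Thus $1\le D(1-\theta)^{\log_2N}$. □

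So the uniformly convex renorming of a uniformly non-square space, which exists by the theorems of James and Enflo [12], has no elementary bounds in terms of $1/\varepsilon$.

In Wenzel's notation, this space has $S_N(E)=1$ and $J_2(E)\ge\varepsilon$. The number $N(\varepsilon,n,\sigma)$ of [8, Theorem 5] must therefore be at least a tower of height $\Omega(\varepsilon^{-1/41})$, already for $n=2$ and $\sigma=1$. The formal Problem in [8] concerns growth in $n$ at fixed $\varepsilon$. For the averaged quantity $J_n$ used there, $N$ stays bounded in $n$, by parts (iii) and (iv) of the Fact in [8, §2]. For ladders, Theorem 12 shows that tower growth in the length does occur.

## 7. What is open

We do not know whether $T_{\rm lin}(k,s,\delta)$ stops being polynomial in $k$ as soon as $\delta$ passes $\frac12$. The exponent of $1/\varepsilon$ in the height of the tower lies between $1/41$ and $1$, and we have not tried to optimise the former.

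Corollary 13 bounds a modulus of convexity together with the distortion. It does not show that the exponent of a power-type renorming must be of tower size when the distortion is unrestricted. Finally, Theorem 6 uses the linear structure, and gives no bound on the threshold of [1] for arbitrary functions.

## Acknowledgement of provenance

The definitions of trees and ladders come from [2], and the question of the least height from [1]. The qualitative content of Section 4 is classical [5, 6, 7], and the proof of Theorem 7 follows James and Wenzel. The unpenalised norm of §5.1 is modelled on the interpolation spaces between bounded variation and $\ell_\infty$ studied by Pisier and Xu [13]. Passing from points to the sizes of dyadic blocks is the stepping-up idea of Erdős, Hajnal and Rado [14]. That approximate invariance forces monotonicity, and hence tower growth, is the theme of Moore's work on Thompson's group [15]. Using Hilbert's inequality against triangular patterns goes back to Kwapień and Pełczyński [16].

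The contributions of this paper are the convex function of Lemma 5, the renorming and lower bounds of Sections 5 and 6, and the polynomial estimate of Theorem 6. No proof depends on computation, and none has been machine-checked.
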